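# Anything Goes: Every Distribution Occurs for the Profile Likelihood Ratio When Many Effective Field Theory Coefficients Are Fitted

Claude

*Autonomous unpublished manuscript*

## Abstract

**We determine which distributions the profile likelihood ratio (PLR) can have in a quadratic effective field theory (EFT) fit with an arbitrary number of Wilson coefficients. When one coefficient is tested and the others are profiled, every distribution on the half-line occurs, to any accuracy. This happens at the Standard Model point and at all sufficiently high luminosities, with positive cross sections, independent bins and no interference between different operators. The usual checks need not reveal it: the Asimov and observed scans can be parabolas of equal width, while toys thrown at the conditional best fit follow a $\chi^2$-distribution. The exact limit laws turn out to be those of all semi-algebraic testing problems. When all coefficients are tested jointly, the possible limiting shapes are precisely the laws of convex non-decreasing functions of one normal variable. Finally, approximating the critical value for one coefficient is NP-hard, even to within a factor proportional to the number of coefficients.**

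## 1 Introduction

Global EFT analyses fit many Wilson coefficients at once, and usually report an interval for each one with the rest profiled. The predictions are quadratic in the coefficients, so Wilks' theorem [1] does not fix the threshold that defines this interval.

Bernlochner, Fry, Menary and Persson [2] computed the distribution of the PLR for one or two coefficients that enter purely linearly or purely quadratically. They gave a partly numerical solution for one coefficient that enters in both ways. They also showed that an Asimov scan [3] supplies the constants in their formulae, and asked for the distribution with an arbitrary number of coefficients. The question remains of practical interest. CMS has studied the coverage of its quadratic fits [4]. ATLAS finds the $\chi^2$ approximation generally conservative in its combined fit, and calls for analytical approximations for quadratic models [5].

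We answer the question by finding all the distributions that can appear. In this work we

1. Show that **the PLR for one profiled coefficient can follow any distribution**, and that neither the shape of the scans nor toys thrown at the conditional best fit restrict it.
2. Give the exact list of limit laws at high luminosity.
3. Classify the limiting shapes of the statistic that tests all coefficients jointly, which is the one studied in [2].
4. Prove that no efficient general approximation to the critical value exists unless P = NP.

The models we build have many coefficients and very unequal templates. We make no claim that a particular LHC fit behaves like them. They show that a general calibration method must assume more than the quadratic form of the predictions.

### 1.1 Background

Chernoff [6] expressed the limit of the likelihood ratio through tangent cones, and Self and Liang [7] worked out the standard boundary cases. Drton [8] proved that Chernoff's theorem applies to all semi-algebraic hypotheses, meaning those defined by polynomial equations and inequalities. He also found limits that are not mixtures of $\chi^2$ laws. Recent work treats inequality-constrained nuisance parameters [9], semidefinite rank constraints [10] and singular information [11]. These results start from a geometry and derive its law. We know of no earlier result that identifies which laws can be reached.

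Generating toys with the nuisance parameters at their conditional best fit is known as hybrid resampling [12], or the profile construction. Bootstrap methods can fail at boundaries and singular points [13, 14]. We show that in EFT fits the toy distribution can be unrelated to the true one.

Our argument borrows several ideas. Realising arbitrary algebraic behaviour inside a restricted class of objects follows the universality theorems of Mnëv [15] and Vakil [16]. Reducing polynomial equations to quadratic ones with auxiliary variables is standard [17]. Our models contain parameters that disappear under the null hypothesis, as in Davies [18], and they exploit the bias caused by many nuisance parameters, as in Neyman and Scott [19]. The restriction on the joint statistic comes from Ehrhard's inequality [20].

### 1.2 Overview of EFT fits

Let $c\in\mathbb R^d$ be the Wilson coefficients, with the Standard Model (SM) at $c=0$. We call an EFT **admissible** if the cross section in each bin $b$ is

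$$
\mu_b(c)=s_b+\sum_\alpha\big(l_{b\alpha}c_\alpha+n_{b\alpha}c_\alpha^2\big),\qquad n_{b\alpha}>0,\qquad \min_c\mu_b(c)>0 .
$$

Each cross section is then a sum of squared amplitudes, and there are no cross terms $c_\alpha c_\beta$. This is the direct many-parameter version of the linear-plus-quadratic model of [2].

At luminosity $L$ the data are $x\sim N(\mu(c_{\rm true}),L^{-1}I)$, and $\chi^2(c)=L|x-\mu(c)|^2$. Poisson counts are treated in Appendix A. We always take $c_{\rm true}=0$ and study

$$
q(\gamma)=\min_{c:\,c_1=\gamma}\chi^2(c)-\min_c\chi^2(c),\qquad 
q_{\rm joint}=\chi^2(0)-\min_c\chi^2(c).
$$

The function $q$ is the *observed scan* of $c_1$. The *Asimov scan* $q^{\rm A}$ is the same function for the data $x=\mu(0)$. The *toy scan* $q^*$ is the same function for a pseudo-dataset drawn from $N(\mu(\hat c),L^{-1}I)$, where $\hat c$ is a best fit to $x$ subject to $c_1=0$.

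Write $D_B(z)$ for the squared distance from $z$ to a set $B$. Let

$$
\mathcal M_L=\{\sqrt L\,(\mu(c)-\mu(0)):c\in\mathbb R^d\},
$$

and let $\mathcal M_L(\gamma)$ be the part of this set obtained with $c_1=\gamma$. The vector $z=\sqrt L\,(x-\mu(0))$ is standard normal, and

$$
q(\gamma)=D_{\mathcal M_L(\gamma)}(z)-D_{\mathcal M_L}(z),\qquad q_{\rm joint}=|z|^2-D_{\mathcal M_L}(z). \tag{1}
$$

We write $B_L\to B$ if two conditions hold: every point of $B$ is a limit of points of $B_L$, and every accumulation point of such points as $L\to\infty$ lies in $B$. In that case $D_{B_L}\to D_B$ uniformly on bounded sets. Nearest points also converge wherever the nearest point of $B$ is unique, which is the case almost everywhere.

### 1.3 Main result

**Theorem 1.** *Let $G$ and $G^*$ be any probability distributions on $\mathbb R$, and let $\varepsilon,T>0$. There are an admissible EFT and a constant $h>0$ such that the following hold for all sufficiently large $L$, with $\gamma_\tau=\tau h/\sqrt L$.*

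*(i) The Asimov scan satisfies*
$$\sup_{|\tau|\le T}\big|q^{\rm A}(\gamma_\tau)-\tau^2\big|\le\varepsilon .$$

*(ii) There is a function $\xi$ of the data, with law $G$, such that with probability at least $1-\varepsilon$*
$$\sup_{|\tau|\le T}\big|q(\gamma_\tau)-(\tau-\xi)^2\big|\le\varepsilon .$$

*(iii) There is a random variable $\xi^*$, with law $G^*$ and independent of the data, such that with probability at least $1-\varepsilon$*
$$\sup_{|\tau|\le T}\big|q^*(\gamma_\tau)-(\tau-\xi^*)^2\big|\le\varepsilon .$$

All three scans are thus parabolas of the same width, as in a linear fit. At the true value we have $q(0)\approx\xi^2$, and $\xi^2$ can have any law on $[0,\infty)$. Taking $G^*=N(0,1)$ makes the toys agree with Wilks' theorem whatever that law is.

## 2 How can profiled coefficients change the distribution?

Two simple mechanisms drive the proofs.

**A precise bin performs arithmetic at no cost.** Suppose that one bin measures $y-u^2$ very precisely, where $y$ and $u$ are profiled coefficients. The fit sets $y=u^2$, up to a tiny residual that reproduces the noise in this bin. It does so in both terms of $q$, so the bin cancels from the statistic. Its only effect is to make $u^2$ available to other bins as the variable $y$. A chain of such bins computes any polynomial.

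**Many weak directions turn noise into a fixed reward.** Let $\zeta$ be standard normal in $\mathbb R^m$, and let the prediction range over a sphere of radius $b/(2\sqrt m)$. The best point of the sphere lowers the $\chi^2$ by

$$
\frac{b\,|\zeta|}{\sqrt m}-\frac{b^2}{4m}\ \longrightarrow\ b\qquad(m\to\infty).
$$

The sphere shrinks to a point, so an Asimov dataset does not feel it. Real data receive the reward $b$, which we may choose separately for each part of the model.

## 3 Building an EFT with a prescribed geometry

Call a polynomial *diagonal* if it has degree at most two and no cross terms. A *program* with inputs $u$ and $J$ gates is a list of assignments

$$
y_j=P_j(u,y_1,\dots,y_{j-1}),\qquad j=1,\dots,J,
$$

with each $P_j$ diagonal. Every polynomial is computed by a program, because $ab=\frac12\big((a+b)^2-a^2-b^2\big)$.

Now treat the $y_j$ as free variables, and define the residuals $r_j=y_j-P_j(u,y_1,\dots,y_{j-1})$. These are diagonal polynomials. Solving them in order gives $y=Y(u,r)$ for a polynomial map $Y$. **The inputs and the residuals can therefore be chosen independently.**

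Put $\sigma=(2L)^{-1/2}$. Below, a cone is a set closed under multiplication by non-negative numbers. The set

$$
\mathcal K=\mathbb R^{J+1}\times[0,\infty)\times\{0\}
$$

is a spectator factor, and convergence is understood after a fixed rotation of the bins.

**Proposition 2.**

*(a) Let $C\ne\{0\}$ be a closed semi-algebraic cone in $\mathbb R^p$, and let $e$ be a unit vector with $C\cap\mathbb Re=\{0\}$. There is an admissible EFT for which*
$$
\mathcal M_L\to(C+\mathbb Re)\times\mathcal K,\qquad \mathcal M_L(\sigma t_L)\to(C+te)\times\mathcal K\quad\text{whenever }t_L\to t .
$$

*(b) Let $\{0\}\ne A\subset V$ be closed semi-algebraic cones in $\mathbb R^p$. There is an admissible EFT for which $\mathcal M_L\to V\times\mathcal K$ and $\mathcal M_L(0)\to A\times\mathcal K$.*

*(c) Let $\mathcal Z\subset\mathbb R^p$ be compact, contain the origin, and be the zero set of a polynomial computed with $J$ gates. There are admissible EFTs, one for each $L$, for which $\mathcal M_L\to\mathcal Z\times\mathcal K$.*

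The rest of this section is the proof.

### 3.1 The constraint

A closed semi-algebraic set is a finite union of sets defined by non-strict polynomial inequalities [21, Theorem 2.7.2]. Replace each inequality $g\ge0$ by $g=v^2$ with a new variable $v$. Within each piece, set the unused new variables to zero and add the squares of the equations. Then multiply these sums over the pieces. This writes any compact semi-algebraic set as the coordinate projection of a compact zero set $\mathcal Z=\{u:\Gamma(u)=0\}$.

Let $S$ be the unit sphere in $\mathbb R^p$, and write $\bar u=(u_1,\dots,u_p)$. We choose $\mathcal Z$ and a base point $u^0\in\mathcal Z$ as follows.

- In case (a), represent $C\cap S$ and take any base point. We use only that the vectors $\bar u$, for $u\in\mathcal Z$, are non-zero and generate $C$.
- In case (b), represent $\big((A\cap S)\times\{0\}\big)\cup\big((V\cap S)\times\{1\}\big)$. The coordinate $u_{p+1}$ will be the coefficient $c_1$. Take a base point with $u^0_{p+1}=0$.
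- In case (c), use the given $\mathcal Z$ and $u^0=0$.

### 3.2 The bins

Take a program whose last variable $y_J$ computes $\Gamma(u)$. In cases (a) and (b), give it one more input $\rho$, and let it also compute

$$
a_i^\pm=\tfrac12\rho\,(1\pm u_i),\qquad i=1,\dots,p .
$$

Let $\theta$ collect the inputs, the variables $y$, a slack variable $w$ and, in case (a), a separate coefficient $c_1$. Define $f(\theta)\in\mathbb R^p$ by

$$
\text{(a)}\ \ f_i=(a_i^+)^2-(a_i^-)^2+c_1e_i,\qquad
\text{(b)}\ \ f_i=(a_i^+)^2-(a_i^-)^2,\qquad
\text{(c)}\ \ f=\sigma u .
$$

When the residuals vanish, $(a_i^+)^2-(a_i^-)^2=\rho^2u_i$.

For $u\in\mathcal Z$, let $\theta(u)$ be the point with input $u$, with $r=0$, and with the remaining free variables equal to zero. Put $\theta^0=\theta(u^0)$, and choose $R>\max_{u\in\mathcal Z}|\theta(u)-\theta^0|$.

The Wilson coefficients are the entries of $\theta-\theta^0$ together with one more variable $\nu$. Define

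$$
k(\theta)=\big(f,\ r,\ y_J^2+w^2\big)\in\mathbb R^B,\qquad
\Omega=|\theta-\theta^0|^2+(R+\nu)^2 ,
$$

where $B=p+J+1$. Use the $2B$ bins

$$
\mu_b^\pm=M(1+\Omega)\pm k_b(\theta). \tag{2}
$$

All these polynomials are diagonal, so the EFT is admissible once $M$ is large. At the SM point $k=0$ and $\Omega=R^2$. Taking sums and differences of the paired bins and rotating the sums, we obtain

$$
\sqrt L\,(\mu(c)-\mu(0))=\frac1\sigma\Big(f,\ r,\ \sqrt B\,M(\Omega-R^2),\ y_J^2+w^2,\ 0\Big). \tag{3}
$$

### 3.3 The limit

Consider case (a), and suppose that (3) converges along a sequence with $\sigma\to0$. Then $\Omega$ is bounded, and hence so is $\theta$. Also $r=O(\sigma)$ and $y_J\to0$.

Since $Y$ is polynomial, each gate variable differs by $O(\sigma)$ from the value that the program assigns to it. Thus $\Gamma(u)\to0$, and along a subsequence $u\to u^\infty\in\mathcal Z$. Moreover,

$$
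f=\rho^2\bar u+c_1e+O(\sigma|\rho|+\sigma^2). \tag{4}
$$

The vectors $\bar u^\infty$ and $e$ are linearly independent, and $f=O(\sigma)$. Hence $\rho^2+|c_1|=O(\sigma)$, and the error in (4) is $o(\sigma)$. Along a further subsequence,

$$
f/\sigma\to\lambda\bar u^\infty+te,\qquad \lambda\ge0,\quad t=\lim c_1/\sigma .
$$

The other entries of (3) lie in $\mathcal K$. So every accumulation point is in the claimed set.

Conversely, fix $u\in\mathcal Z$, $\lambda\ge0$, $r^0\in\mathbb R^J$, $\omega^0\in\mathbb R$, $w^0\ge0$ and $t_L\to t$. Choose

$$
\rho=\sqrt{\lambda\sigma},\qquad c_1=\sigma t_L,\qquad r=\sigma r^0,\qquad w=\sqrt{\sigma w^0}.
$$

Then $\theta\to\theta(u)$ and $y_J=O(\sigma)$. Because $|\theta(u)-\theta^0|<R$, for small $\sigma$ we can choose $\nu$ so that $\sqrt B\,M(\Omega-R^2)=\sigma\omega^0$. By (4), the vector (3) converges to $(\lambda\bar u+te,\ r^0,\ \omega^0,\ w^0,\ 0)$. This proves (a).

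Case (b) is the same without the term $c_1e$. Imposing $c_1=0$ restricts $u$ and $u^\infty$ to the part of $\mathcal Z$ with $u_{p+1}=0$, which generates $A$.

In case (c) we have $f/\sigma=u$. The same two arguments apply without (4). $\qquad\blacksquare$

## 4 Solution with one coefficient of interest

### 4.1 The exact list of limit laws

**Theorem 3.** *A probability distribution is the limit of the law of $q(0)$ as $L\to\infty$, for some admissible EFT, if and only if it is the law of*
$$
D_A(z)-D_V(z)
$$
*for some closed semi-algebraic cones $A\subset V\subset\mathbb R^p$, with $z$ standard normal.*

*Proof.* The sets of predictions with and without the condition $c_1=0$ are semi-algebraic. Their dilations about $\mu(0)$ converge to their tangent cones, which are closed and semi-algebraic [8, Section 3.2 and Lemma 3.3]. Equation (1) then gives the stated form.

Conversely, replacing $(A,V)$ by $(A\times\mathbb R,V\times\mathbb R)$ does not change the law, so we may assume $A\neq\{0\}$. Apply Proposition 2(b). The factor $\mathcal K$ contributes equally to the two squared distances and cancels. $\qquad\blacksquare$

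These are the limit laws for nested semi-algebraic hypotheses in regular parametric families [8, Remark 2.8]. Every such law, including those of factor analysis, therefore occurs exactly in an EFT fit.

We now turn to Theorem 1. Apply Proposition 2(a) to a cone $C$ that is yet to be chosen, and define

$$
Q(z;t)=D_C(z-te)-D_{C+\mathbb Re}(z).
$$

Use the same standard normal noise vectors for every $L$. Let $z$ and $z^*$ be their $\mathbb R^p$ components for the data and the toy. The factor $\mathcal K$ cancels again. Almost surely, and uniformly for bounded $t$,

$$
q^{\rm A}(\sigma t)\to Q(0;t),\qquad q(\sigma t)\to Q(z;t),\qquad q^*(\sigma t)\to Q(\hat z+z^*;t), \tag{5}
$$

where $\hat z$ is the point of $C$ nearest to $z$. It remains to design $C$.

### 4.2 Cones with prescribed rewards

Let $P\subset\mathbb R^4\times[0,\infty)$ be a non-empty compact semi-algebraic set of pairs $(v,b)$. We think of $v$ as a position and of $b$ as a reward. Let $\ell$ be a line through the origin of $\mathbb R^4$, and let $e$ be the first coordinate vector.

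Define $C_m\subset\mathbb R^4\times\mathbb R^m\times\mathbb R^m$ as the union of $\ell\times\{0\}\times\{0\}$ and all rays through the points

$$
\Big(v,\ \frac{b}{2\sqrt m}\,n',\ \sqrt m\,n\Big),\qquad (v,b)\in P,\quad |n|=|n'|=1. \tag{6}
$$

This is a closed semi-algebraic cone. The second component supplies the reward, and the third fixes the position of the best fit along the ray. For $\lambda>0$ put

$$
E_\lambda(X)=\min_{(v,b)\in P}\big(|X-\lambda v|^2-\lambda b\big).
$$

**Lemma 4.** *Let $z_m=(X_m,\zeta'_m,\zeta_m)$, where $X_m\to X$, $|\zeta'_m|/\sqrt m\to1$ and $|\zeta_m|/\sqrt m\to\lambda>0$. For $C=C_m$, uniformly for bounded $t$,*
$$
Q(z_m;t)\to E_\lambda(X-te)-\min_sE_\lambda(X-se).
$$
*Suppose also that $\lambda=1$ and that the minimum defining $E_1(X)$ is attained at a single pair $(\hat v,\hat b)$. Then the nearest points of $C_m$ to $z_m$ have the form $\big(\hat v+o(1),\ o(1),\ (1+o(1))\zeta_m\big)$.*

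*Proof.* Put $\lambda_m=|\zeta_m|/\sqrt m$. For fixed $(v,b)$, the best choice aligns $n$ with $\zeta_m$ and $n'$ with $\zeta_m'$. The inner product of $z_m$ with (6) is then $m\lambda_m+\alpha$, and the squared norm of (6) is $m+N$, where

$$
\alpha=\langle v,X\rangle+\tfrac b2+o(1),\qquad N=|v|^2+o(1).
$$

These estimates are uniform on $P$. The squared length of the projection of $z_m$ onto this ray is

$$
\frac{(m\lambda_m+\alpha)^2}{m+N}=|\zeta_m|^2+2\lambda\langle v,X\rangle+\lambda b-\lambda^2|v|^2+o(1).
$$

The projection onto $\ell$ stays bounded, so that line is never selected for large $m$. Hence

$$
D_{C_m}(z_m)=|\zeta'_m|^2+E_\lambda(X)+o(1),
$$

uniformly for bounded $X$.

The distance to $C_m+\mathbb Re$ is found by deleting the first coordinate. The same calculation in $\mathbb R^3$ gives

$$
D_{C_m+\mathbb Re}(z_m)=|\zeta'_m|^2+\min_sE_\lambda(X-se)+o(1).
$$

Subtracting proves the first claim.

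A nearest point equals (6) multiplied by $(m\lambda_m+\alpha)/(m+N)$, and this factor tends to $\lambda$. Its pair $(v,b)$ attains the minimum in $E_\lambda(X)$ up to $o(1)$. Compactness of $P$ now gives the second claim. $\qquad\blacksquare$

By the law of large numbers, the lemma applies to the data with $\lambda=1$ and with $X$ standard normal in $\mathbb R^4$.

Suppose the minimiser $(\hat v,\hat b)$ is unique. In the toy, the third component is then $(1+o(1))\zeta_m$ plus fresh noise, so its squared norm is $(2+o(1))m$. **The lemma therefore applies to the toy with $\lambda=\sqrt2$, at the point $\hat v+X^*$.** Here $X^*$ is standard normal and independent of the data.

### 4.3 A parabola with a prescribed centre

Let $\Phi$ be the normal distribution function, and let $G^{-1}$ and $(G^*)^{-1}$ be the quantile functions. Define

$$
\xi=G^{-1}(\Phi(X_2)),\qquad \xi^*=(G^*)^{-1}(\Phi(X_3^*)).
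$$

These variables have the laws and the independence required by Theorem 1.

Approximate the monotone functions $G^{-1}\circ\Phi$ and $(G^*)^{-1}\circ\Phi$ by step functions with common break points $\omega_1<\dots<\omega_{I-1}$. Call their values on the successive intervals $\xi_1,\dots,\xi_I$ and $\xi_1^*,\dots,\xi_I^*$. We can refine these approximations so that they converge almost everywhere.

For $0<\kappa<1$ and large constants $\Psi$ and $K$, put

$$
\phi_i(\psi)=\frac{(\sqrt\kappa\,\psi+\xi_i)^2}{1-\kappa}-K^2i^2+2K\sum_{j<i}\omega_j ,
$$

$$
F(x_1,x_2)=\min_{1\le i\le I,\ |\psi|\le\Psi}\Big[(x_1-\psi)^2+(x_2-Ki)^2+\phi_i(\psi)\Big].
$$

Define $\phi_i^*$ and $F^*$ in the same way from the values $\xi_i^*$.

The bracket is the sum of two terms. The first is

$$
(x_1-\psi)^2+\frac{(\sqrt\kappa\,\psi+\xi_i)^2}{1-\kappa}.
$$

Its minimum over $\psi\in\mathbb R$ is $(\sqrt\kappa\,x_1+\xi_i)^2$, attained only at

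$$
\psi=(1-\kappa)x_1-\sqrt\kappa\,\xi_i. \tag{7}
$$

Its minimum over both $x_1$ and $\psi$ is zero, attained at $\psi=-\xi_i/\sqrt\kappa$.

The second term is

$$
x_2^2-2K\Big(ix_2-\sum_{j<i}\omega_j\Big).
$$

Passing from $i$ to $i+1$ changes it by $-2K(x_2-\omega_i)$. If $x_2$ is in the interior of the $i$-th interval, then index $i$ beats all the others by a margin proportional to $K$.

Fix such an $x_2$ and a bounded range of $x_1$. Take $\Psi$ large and then $K$ large. The minimum defining $F$ is then attained only at that index $i$ and at the value (7), and

$$
F(x_1,x_2)-\min_sF(s,x_2)=(\sqrt\kappa\,x_1+\xi_i)^2. \tag{8}
$$

The same statements hold for $F^*$.

### 4.4 Separating the data from the toys

Let $H$ be large. Take $P=P_1\cup P_2$, where $i$ and $\psi$ range as above and

$$
\begin{aligned}
P_1:&\quad v=(\psi,\ Ki,\ 0,\ H), && b=b_0-\phi_i(\psi),\\
P_2:&\quad v=\big(\psi/\sqrt2,\ 0,\ Ki/\sqrt2,\ 2H\big), && b=b_0+\tfrac52H^2-\phi_i^*(\psi)/\sqrt2 .
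\end{aligned}
$$

The constant $b_0$ is chosen to make every $b$ non-negative. It shifts $E_\lambda$ by a constant, so we omit it from the comparisons below. Those comparisons hold uniformly for bounded $t$, and also after minimising over all real $t$.

**The data.** Here $\lambda=1$. The contributions to $E_1(X-te)$ are

$$
P_1:\ H^2+O(H),\qquad P_2:\ \big(4-\tfrac52\big)H^2+O(H).
$$

So $P_1$ is selected for large $H$. Up to terms independent of $t$, it contributes $F(X_1-t,X_2)$.

Put $t=\tau/\sqrt\kappa$. By (8), the limiting observed scan is

$$
\big(\sqrt\kappa\,X_1+\xi_i-\tau\big)^2, \tag{9}
$$

where $i$ is the interval containing $X_2$. At $t=0$ the minimiser is unique, and by (7) it is

$$
\hat v=(\hat\psi,\ Ki,\ 0,\ H),\qquad \hat\psi=(1-\kappa)X_1-\sqrt\kappa\,\xi_i .
$$

**The toys.** Here $\lambda=\sqrt2$, and the fourth coordinate of $\hat v+X^*$ is $H+O(1)$. The contributions are

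$$
P_1:\ (\sqrt2-1)^2H^2+O(H),\qquad
P_2:\ \Big((2\sqrt2-1)^2-\tfrac52\sqrt2\Big)H^2+O(H).
$$

The first coefficient is positive. The second equals $9-\tfrac{13}{2}\sqrt2$, which is negative. So $P_2$ is selected for large $H$. Up to terms independent of $t$, it contributes $F^*(\hat\psi+X_1^*-t,\ X_3^*)$.

By (8), the limiting toy scan is

$$
\big(\sqrt\kappa\,(\hat\psi+X_1^*)+\xi_{i^*}^*-\tau\big)^2, \tag{10}
$$

where $i^*$ is the interval containing $X_3^*$.

**The Asimov dataset.** Let $\ell$ be spanned by $(\sqrt{1-\kappa},\ 0,\ 0,\ \sqrt\kappa)$. Then $C_m\cap\mathbb Re=\{0\}$, as Proposition 2(a) requires.

The squared distance from $-te$ to $\ell$ is $\kappa t^2$. Its squared distance to any ray (6) is at least $(1-\Psi^2/m)\,t^2$. For large $m$ we therefore have

$$
Q(0;t)=\kappa t^2=\tau^2 . \tag{11}
$$

### 4.5 Completing the proof of Theorem 1

Take the limits in the order

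$$
m\to\infty,\qquad H\to\infty,\qquad K\to\infty,\qquad \Psi\to\infty,\qquad \kappa\to0,
$$

and finally refine the step functions. The first four limits give (9) and (10). As $\kappa\to0$, the terms $\sqrt\kappa\,X_1$ and $\sqrt\kappa\,(\hat\psi+X_1^*)$ vanish. Refinement sends $\xi_i$ to $\xi$ and $\xi^*_{i^*}$ to $\xi^*$.

Each limit holds in probability, uniformly for $|\tau|\le T$. We can therefore fix all the parameters, in the reverse order, so that (11) holds and so that, with probability at least $1-\varepsilon/2$,

$$
\sup_{|\tau|\le T}\big|Q(z;\tau/\sqrt\kappa)-(\tau-\xi)^2\big|\le\frac\varepsilon2,\qquad
\sup_{|\tau|\le T}\big|Q(\hat z+z^*;\tau/\sqrt\kappa)-(\tau-\xi^*)^2\big|\le\frac\varepsilon2 .
$$

This fixes the cone $C=C_m$, and hence one admissible EFT that does not depend on $L$. Equation (5) gives (i)–(iii) for all large $L$, with $h=(2\kappa)^{-1/2}$. $\qquad\blacksquare$

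### 4.6 An example

Let $G$ put mass $\pi$ at $0$ and mass $1-\pi$ at $6$, and let $G^*=N(0,1)$. Take $T=20$ and $\varepsilon$ small.

With high probability the analyst sees a parabolic scan whose width matches the Asimov expectation. The toys follow $\chi_1^2$ closely and confirm the threshold $3.84$.

The nominal 95% interval nevertheless has coverage close to $\pi$, which can be any number in $[0,1]$. For $\pi=0$, the SM is true and yet is excluded at about $6\sigma$ in nearly every experiment, at every sufficiently high luminosity.

## 5 Solution with all coefficients tested jointly

The joint statistic is convex in the data, which restricts its distribution. Up to location and scale, this is the only restriction.

**Theorem 5.** *For a probability distribution $F$ on $\mathbb R$, the following are equivalent.*

*(a) There are admissible EFTs, luminosities, and constants $a_j\in\mathbb R$ and $b_j>0$, such that the corresponding statistics $(q_{{\rm joint},j}-a_j)/b_j$ converge in law to $F$.*

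*(b) $F$ is the law of $g(Z)$, where $Z$ is standard normal and $g:\mathbb R\to\mathbb R$ is convex and non-decreasing.*

*The implication from (a) to (b) holds for arbitrary Gaussian mean models, including those with cross terms or higher powers of the coefficients.*

*Proof.* **(a) implies (b).** By (1),

$$
q_{\rm joint}=\sup_{k\in\mathcal M_L}\big(2\langle z,k\rangle-|k|^2\big),
$$

which is convex in $z$. Ehrhard's inequality [20] states that, for convex sets $A_1,A_2$ of positive Gaussian measure and $0<\lambda<1$,

$$
\Phi^{-1}\big(\Pr[z\in\lambda A_1+(1-\lambda)A_2]\big)\ge\lambda\,\Phi^{-1}\big(\Pr[z\in A_1]\big)+(1-\lambda)\,\Phi^{-1}\big(\Pr[z\in A_2]\big).
$$

Let $g(s)$ be the $\Phi(s)$-quantile of $q_{\rm joint}$, so that $g(Z)$ has the law of $q_{\rm joint}$. Take $A_i=\{q_{\rm joint}\le g(s_i)\}$.

On $\lambda A_1+(1-\lambda)A_2$ the statistic is at most $\lambda g(s_1)+(1-\lambda)g(s_2)$. By the inequality, this set has probability at least $\Phi(\lambda s_1+(1-\lambda)s_2)$. Hence $g$ is convex.

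Increasing affine maps preserve this property. So do weak limits, because quantile functions converge at the continuity points of the limit.

**(b) implies (a).** By approximation it suffices to treat

$$
g(s)=\max_{1\le j\le I}(2\alpha_js+\beta_j).
$$

Take $K$ large, and put

$$
\epsilon_j=\frac{K^2\alpha_j^2+K\beta_j+K^2}{2\sqrt m}>0 .
$$

Let $\mathcal Z\subset\mathbb R\times\mathbb R^m$ consist of the origin and the spheres $\{(K\alpha_j,v):|v|=\epsilon_j\}$. It is the zero set of

$$
(u_0^2+|v|^2)\prod_{j=1}^I\Big[(u_0-K\alpha_j)^2+(|v|^2-\epsilon_j^2)^2\Big].
$$

A single gate computes $|v|^2$. **The number $J$ of gates therefore depends only on $I$, and not on $m$ or $K$.**

Apply Proposition 2(c) and let $L\to\infty$. Then $q_{\rm joint}$ converges in law to

$$
\max\Big\{0,\ \max_j\big(2K\alpha_jZ-K^2\alpha_j^2+2\epsilon_j|\zeta|-\epsilon_j^2\big)\Big\}+\chi^2_{J+1}+(Z')_+^2 ,
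$$

where $\zeta\in\mathbb R^m$ and $Z'$ are standard normal. The last two terms come from $\mathcal K$.

As $m\to\infty$, the first term tends to $\max\{0,\ K^2+Kg(Z)\}$. Subtract $K^2$, divide by $K$, and let $K\to\infty$. The terms from $\mathcal K$ vanish, and the limit is $g(Z)$. A diagonal sequence completes the proof. $\qquad\blacksquare$

Normal, $\chi^2$ and log-normal shapes all occur. A non-degenerate law that is bounded above never does. Profiling removes this restriction, since $q(0)$ is a difference of two convex functions.

## 6 Can the distribution be computed?

One could still hope for an algorithm that reads the templates and returns an approximate critical value. The next theorem rules out an efficient one unless P = NP.

**Theorem 6.** *There is a constant $\delta>0$ such that it is NP-hard to distinguish the following cases, given the rational templates of an admissible EFT with $d$ coefficients.*

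*(a) As $L\to\infty$, the statistic $q(0)$ converges in law to $\chi_1^2$.*

*(b) The limit law of $q(0)$ puts mass at most $0.01$ on $[0,\delta d]$.*

*Proof.* Take a 3-SAT formula with at most $m$ variables and at most $m$ clauses, where $m$ exceeds a large absolute constant. Use the inputs $u=(u_0,v,\beta)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$.

For a clause $\mathcal C$, let $p_{\mathcal C}(\beta)$ be the product of three factors: $1-\beta_i$ for each positive literal and $\beta_i$ for each negative one. Let $e_1$ be the first coordinate vector of $\mathbb R^m$, and put

$$
\Gamma=\Big[u_0^2+|v-e_1|^2+|\beta|^2\Big]\Big[(u_0-1)^2+(|v|^2-1)^2+\sum_i\beta_i^2(1-\beta_i)^2+\sum_{\mathcal C}p_{\mathcal C}(\beta)^2\Big].
$$

Run the construction of Proposition 2(a) with $\bar u=(u_0,v)$, base point $(0,e_1,0)$, and $e$ along the $u_0$-axis.

The program has $O(m)$ gates with bounded rational coefficients. Its variables are polynomially bounded on the zero set of $\Gamma$. We can therefore take $R$ and $M$ to be integers of polynomial size. The templates (2) are computed in polynomial time, and $d=O(m)$.

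If the formula is unsatisfiable, the second bracket never vanishes. Then $C$ is a single ray orthogonal to $e$, and the limit law is $\chi^2_1$.

If the formula is satisfiable, $C$ also contains the cone $\{(|v|,v):v\in\mathbb R^m\}$. Then $C+\mathbb Re$ is the whole space. Writing $z=(Z,\zeta)$, the limit of $q(0)$ is

$$
Z^2+|\zeta|^2-\max\Big\{(\zeta_1)_+^2,\ \tfrac12(Z+|\zeta|)_+^2\Big\}.
$$

Divided by $m$, this tends to $1/2$ in probability. For large $m$ it therefore exceeds $m/3$ with probability at least $0.99$. Since $d=O(m)$, case (b) holds. $\qquad\blacksquare$

The asymptotic 95% critical value is $3.84$ in case (a) and at least $\delta d$ in case (b). So unless P = NP, every polynomial-time rule that gives valid asymptotic thresholds overshoots by a factor proportional to $d$ on some fits where Wilks' theorem is correct.

## 7 Summary & Conclusion

Quadratic dependence on the Wilson coefficients places no restriction on the distribution of the PLR for one profiled coefficient. The exact limit laws are those of all semi-algebraic testing problems, and they are dense among all distributions on the half-line. This remains true with positive cross sections, independent bins and no cross terms. For the joint statistic, the limiting shapes are exactly the convex non-decreasing transforms of a normal variable.

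Parabolic scans and toys at the conditional best fit cannot by themselves certify the coverage of a profiled interval. Maximising the toy-based $p$-value over all values of the profiled coefficients remains valid, since that maximum includes the true point.

Several questions remain open:

- How few coefficients are needed for a given loss of coverage? We have not optimised the size of our models.
- Which checkable properties of realistic templates exclude the behaviour found here?
- Which laws can the joint statistic approach without centring and rescaling?
- Can toys thrown at several fitted points, including the global best fit, all be misleading at once?

## A Poisson counts and identifiable models

**Poisson counts.** In (2), every bin has the same SM value $s_0=M(1+R^2)$. Let the counts $N_b$ be independent Poisson variables with means $Ls_0\mu_b(c)$, and put $x=N/(Ls_0)$. Replace the $\chi^2$ by the deviance

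$$
2Ls_0\sum_b\big(\mu_b-x_b+x_b\log(x_b/\mu_b)\big).
$$

When $x$ and $\mu$ are within $O(L^{-1/2})$ of $\mu(0)$, Taylor expansion gives $L|x-\mu|^2+O(L^{-1/2})$. The deviance is convex in $\mu$ and vanishes at $\mu=x$. Its bounded sublevel sets therefore lie within $O(L^{-1/2})$ of $x$.

The central limit theorem applies both to the data and to the toys, so the limits (5) hold jointly in distribution. Theorem 6 thus holds for Poisson fits. So does Theorem 1, with $\xi$ and $\xi^*$ defined through a coupling to the Gaussian limit.

**Identifiable models.** Some profiled coefficients in our construction are not identifiable at the SM point. At a fixed luminosity this is inessential.

Take the EFT of Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$, and fix a large $L$. Because all $n_{b\alpha}$ are positive, the minimisations for bounded data are confined to a bounded set of coefficients, uniformly over nearby templates. The scans are therefore continuous in the templates. So is the conditional best-fit prediction wherever it is unique.

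It follows that (i)–(iii) hold, at this luminosity, on an open set of templates. They also survive the addition of the bins $1+\eta(1+|c|^2\pm c_\alpha)$, for every $\alpha$ and small $\eta>0$. These bins make the model globally identifiable, with non-singular Fisher information everywhere.
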